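# On the Perturbations Tolerated by a Halpern-Mann's Type Iteration and the Codimension of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the perturbed Halpern-Mann's type iteration for a generalized equilibrium problem and countably many quasi-nonexpansive mappings with the NST-condition in a real Hilbert space. We keep the control conditions of Wattanataweekul's theorem, but require of the perturbations $w_n$, which have weights $\alpha_n$, only that $\alpha_nw_n\to0$. We bound the asymptotic distance from the iterates to a solution by a modulus that does not involve the mappings. If the space is separable and the affine hull of the solution set has infinite codimension, then some problem with that solution set attains the bound up to a constant. For such sets this gives a necessary and sufficient condition on the perturbations. As an application we prove a dichotomy in separable spaces: convergence of bounded perturbations can be replaced by convergence of their weighted means, for all problems with a given solution set, if and only if the affine hull of that set has finite codimension.

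**Keywords :** Cesàro mean; fixed point; generalized equilibrium problem; perturbation; quasi-nonexpansive mapping; worst-case error.

**2020 Mathematics Subject Classification :** 47H05; 47H09; 47H10; 47J25.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $\varphi:C\times C\to\mathbb R$ and $A:H\to H$, the generalized equilibrium problem asks for a point of
$$EP(\varphi,A)=\{x\in C:\varphi(x,y)+\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
A mapping $T:C\to H$ is *quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in F(T)$.

In 2008, Takahashi and Takahashi [1] combined the iterations of Mann [2] and Halpern [3] to find a point of $F(T)\cap EP(\varphi,A)$ for nonexpansive $T$. Yao and Shahzad [4] and Chuang et al. [5] studied Halpern's type schemes in which the anchor is a sequence $\{w_n\}$ of perturbations. In 2016, Wattanataweekul [6] treated a family $\{T_n\}$ of quasi-nonexpansive mappings by the scheme
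$$\begin{cases}u_n\in C,\quad\varphi(u_n,y)+\langle Ax_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ y_n=P_C(\lambda_nx_n+(1-\lambda_n)u_n),\\ x_{n+1}=\alpha_nw_n+\beta_ny_n+\gamma_nT_ny_n.\end{cases}\tag{1.1}$$
Put $\mathfrak F=\bigcap_nF(T_n)\cap EP(\varphi,A)$. Theorem 3.1 of [6] gives $x_n\to P_{\mathfrak F}w$ under suitable control conditions and the assumption $w_n\to w$.

One may regard $\alpha_n(w_n-w)$ as an error term. The usual hypotheses for Halpern's type methods are that the errors are summable in norm [7, 8] or are $o(\alpha_n)$ [9]. The recent quantitative results of Dumitru and Leuştean [10] also assume summability. Sulaver [11] relaxes the conditions on $r_n$ and on the relaxation parameters, which is a separate question.

These error conditions ignore cancellation. In stochastic approximation, by contrast, the natural hypothesis is convergence of weighted means of the noise [12, 13]. Bianchi and Hachem [14] handle random data with constraints in finite dimensions under linear regularity. We know of no result that decides when mean convergence is enough for (1.1).

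In this paper we show that the answer depends on the size of $\mathfrak F$. Assuming $\alpha_nw_n\to0$, Theorem 3.1 bounds $\limsup_n\|x_n-p\|$ for $p\in\mathfrak F$ by a modulus $\omega(\mathfrak F,p)$ of the perturbations. It contains [6, Theorem 3.1]. Theorem 3.7 gives the reverse bound, for a suitable family of mappings, for every prescribed solution set of infinite codimension in a separable space. In Section 4 we deduce that, in separable spaces, the solution sets which tolerate all bounded mean convergent perturbations are exactly those of finite codimension.

Our comparison sequences are inexact versions of Moreau's catching-up scheme [15]. The idea of making a worst-case problem convex and dualizing it comes from performance estimation [16].

## 2 Preliminaries

We write $B(x,r)$ for a closed ball, $P_F$ for the metric projection onto a closed convex set $F$, and $h_F(v)=\sup_{q\in F}\langle v,q\rangle$. Recall that $\langle x-P_Fx,q-P_Fx\rangle\le0$ for $q\in F$. The mapping $A$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. The conditions on $\varphi$ are the standard ones: for all $x,y,z\in C$,

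- (A1) $\varphi(x,x)=0$;
- (A2) $\varphi(x,y)+\varphi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\varphi(tz+(1-t)x,y)\le\varphi(x,y)$;
- (A4) $\varphi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([17, 18]). *Assume (A1)–(A4) and let $r>0$. For each $x\in H$ there is a unique $U_rx\in C$ with $\varphi(U_rx,y)+\frac1r\langle y-U_rx,U_rx-x\rangle\ge0$ for all $y\in C$. Moreover, for all $x,y\in H$,*
$$\|U_rx-U_ry\|^2\le\|x-y\|^2-\|(x-U_rx)-(y-U_ry)\|^2.$$

The next two facts are special cases of Fenchel duality [19, Chapter 15] and of the minimax theorem [20].

**Lemma 2.2.** *Let $Q\subset H$ be nonempty, closed and convex.*

*(i) Suppose that $Q$ meets the open ball with center $\zeta$ and radius $r$, and that $\langle v,y-\zeta\rangle\le c$ on the intersection. Then some $\nu\in H$ satisfies $\sup_{y\in Q}\langle\nu,y-\zeta\rangle+r\|v-\nu\|\le c$.*

*(ii) If $B$ is a closed ball and $G:B\times Q\to\mathbb R$ is continuous, convex in the first variable and affine in the second, then $\min_B\sup_QG=\sup_Q\min_BG$.*

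From now on $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Put
$$\tau_n=\sum_{k<n}\alpha_k,\qquad\pi_{k,l}=\prod_{n=k}^{l-1}(1-\alpha_n).$$
Let $n_1=1$, and let $n_{j+1}$ be the least index with $\tau_{n_{j+1}}\ge\tau_{n_j}+1$. We call $J_j=\{n_j,\dots,n_{j+1}-1\}$ a *window*. For $t_n\in[0,\infty]$ put
$$[\![t_n]\!]=\limsup_{j\to\infty}\sum_{n\in J_j}t_n.$$
Then $1\le\sum_{J_j}\alpha_n<2$, $[\![\alpha_n]\!]=1$ and $|J_j|\to\infty$. Also $\pi_{n_j,n_{j+1}}\le e^{-1}$ and $\pi_{n_j,n_{j+1}}\to e^{-1}$. We shall use the inequality
$$((a+t)^2+s)^{1/2}\le(a^2+s)^{1/2}+t\qquad(a,s,t\ge0).\tag{2.1}$$

**Lemma 2.3.** *If $a_n,s_n,t_n\ge0$ and $a_{n+1}\le(1-\alpha_n)(a_n^2+s_n)^{1/2}+t_n$ for large $n$, then $\limsup_na_n\le3([\![s_n]\!]^{1/2}+[\![t_n]\!])$.*

*Proof.* For large $j$ and $n_j\le m\le n_{j+1}$, induction and (2.1) give
$$a_m\le\pi_{n_j,m}a_{n_j}+\Big(\sum_{n=n_j}^{m-1}s_n\Big)^{1/2}+\sum_{n=n_j}^{m-1}t_n.$$
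Put $S=[\![s_n]\!]^{1/2}+[\![t_n]\!]$. Taking $m=n_{j+1}$ yields $\limsup_ja_{n_j}\le S/(1-e^{-1})\le2S$. General $m$ then gives the bound $3S$. □

The *means* of a sequence $\{w_n\}$ are defined by $\bar w_1=0$ and $\bar w_{n+1}=\alpha_nw_n+(1-\alpha_n)\bar w_n$. For $\alpha_n=1/(n+1)$, convergence of the means is Cesàro convergence. The following equivalence is familiar in stochastic approximation; cf. [13].

**Lemma 2.4.** *We have $\bar w_n\to w$ if and only if $\max_{k,l\in J_j}\|\sum_{n=k}^l\alpha_n(w_n-w)\|\to0$.*

*Proof.* Put $v_n=\bar w_n-w$. Necessity follows by summing $\alpha_n(w_n-w)=v_{n+1}-v_n+\alpha_nv_n$. Conversely, for $n_j<m\le n_{j+1}$,
$$v_m=\pi_{n_j,m}v_{n_j}+\sum_{n=n_j}^{m-1}\pi_{n+1,m}\alpha_n(w_n-w).$$
The last sum is a convex combination of the sums $\sum_{n=k}^{m-1}\alpha_n(w_n-w)$, so it tends to $0$. We conclude as in Lemma 2.3. □

A nonempty closed convex set $F$ has *finite codimension* if $\operatorname{span}(F-F)+E=H$ for some finite-dimensional subspace $E$. No closure is taken here. Otherwise $F$ has *infinite codimension*. Given $p\in F$, put
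$$F_1=(F-p)\cap B(0,1),\qquad D=F_1-F_1.$$
The set $D$ is convex, symmetric and weakly compact, and $\bigcup_{\Lambda>0}\Lambda D=\operatorname{span}(F-F)$.

**Lemma 2.5.** *(i) If $F$ has finite codimension, then every bounded set lies in $\Lambda D+K$ for some $\Lambda>0$ and some compact $K$.*

*(ii) If $F$ has infinite codimension, then there is an orthonormal sequence $\{e_i\}$ with $h_D(e_i)\to0$. Hence $\langle e_i,q\rangle\to0$ uniformly for $q$ in bounded subsets of $F$.*

*Proof.* (i) The multiples of the closed convex symmetric set $D+(E\cap B(0,1))$ cover $H$. By Baire's theorem this set is a neighbourhood of $0$.

(ii) Let $E$ be spanned by $e_1,\dots,e_{i-1}$. If $h_D\ge1/i$ on the unit sphere of $E^\perp$, then by separation the closed convex set $P_{E^\perp}D$ contains a ball of $E^\perp$. This gives $\operatorname{span}D+E=H$, a contradiction. So there is a unit vector $e_i\perp E$ with $h_D(e_i)<1/i$. Finally, $e_i\rightharpoonup0$ and $|\langle e_i,q-p\rangle|\le\max\{1,\|q-p\|\}\,h_D(e_i)$ for $q\in F$. □

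## 3 Halpern-Mann's Type Iterations with General Perturbations

A family $\{T_n\}$ satisfies the *NST-condition* [21] if, for every bounded sequence $\{v_n\}\subset C$ with $v_n-T_nv_n\to0$, all weak cluster points of $\{v_n\}$ lie in $\bigcap_nF(T_n)$. This is the form in which the condition is used in [6].

Let $F$ be nonempty, closed and convex. A *polyhedral neighbourhood* of $F$ is a set
$$Q=\{y\in H:\langle g_i,y\rangle\le h_F(g_i)+\delta,\ i=1,\dots,m\},$$
where $\delta>0$ and $h_F(g_i)<\infty$. For $\xi,\nu\in H$ put
$$\Gamma_Q(\xi,\nu)=\operatorname{dist}(\xi,F)^2+\|\nu\|^2+\sup_{y\in Q}\max\{\langle\nu,y-\xi\rangle,0\}.$$
Given $\{w_n\}$ and $p\in F$, we define the *modulus*
$$\omega(F,p)=\inf\Big\{\limsup_{n\to\infty}\|\xi_n-p\|+[\![\,\|d_n\|\,]\!]+[\![\Gamma_Q(\xi_n,\nu_n)]\!]^{1/2}\Big\}\in[0,\infty].\tag{3.1}$$
The infimum runs over all polyhedral neighbourhoods $Q$ and all sequences in $H$ such that
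$$\xi_{n+1}=\alpha_nw_n+(1-\alpha_n)(\xi_n-\nu_n)+d_n.\tag{3.2}$$
Thus $\omega$ measures how well the perturbations are absorbed by a path $\xi_n$ that stays near $p$ and almost in $F$, with the help of almost normal vectors $\nu_n$. It depends only on $F$, $p$, $\{\alpha_n\}$ and $\{w_n\}$.

Write $\Gamma=\Gamma_Q(\xi,\nu)$, and choose $\delta_Q>0$ with $F+B(0,\delta_Q)\subset Q$. For $x\in Q$ we have
$$\|x-\xi+\nu\|^2\le\|x-\xi\|^2+2\Gamma,\qquad\operatorname{dist}(\xi-\nu,F)^2\le2\Gamma,\qquad\delta_Q\|\nu\|\le\Gamma.\tag{3.3}$$
For the last inequality, take $y=P_F\xi+\delta_Q\nu/\|\nu\|$. Since $Q$ is invariant under translations orthogonal to all $g_i$, finiteness of $\Gamma$ forces $\nu\in\operatorname{span}\{g_1,\dots,g_m\}$.

**Theorem 3.1.** *Let $\varphi:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $A:H\to H$ be $\alpha$-inverse-strongly monotone, and let $T_n:C\to H$ be quasi-nonexpansive mappings with the NST-condition and $\mathfrak F\ne\varnothing$. Let $\{r_n\}\subset[a,b]\subset(0,2\alpha)$, $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$, $\{\lambda_n\}\subset[0,1)$ and $\{w_n\}\subset H$ satisfy*

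*(i) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\alpha_n+\beta_n+\gamma_n=1$;*

*(ii) $\liminf_n\beta_n\gamma_n>0$;*

*(iii) $\limsup_n\lambda_n<1$;*

*(iv) $\alpha_nw_n\to0$.*

*Put $\kappa=\frac15\inf_n\min\{(1-\lambda_n)(1-\frac b{2\alpha}),\beta_n\gamma_n\}>0$. Then for every $x_1\in H$ and $p\in\mathfrak F$, the scheme (1.1) satisfies*
$$\limsup_{n\to\infty}\|x_n-p\|\le6(1+2/\kappa)^{1/2}\,\omega(\mathfrak F,p).$$
*The same bound holds for $\{y_n\}$ and $\{u_n\}$. In particular, all three sequences converge strongly to $p$ if $\omega(\mathfrak F,p)=0$.*

*Proof.* We have $u_n=U_{r_n}(x_n-r_nAx_n)$, and $EP(\varphi,A)$ is the fixed point set of the nonexpansive mapping $U_{r_n}(I-r_nA)$. Fixed point sets of quasi-nonexpansive mappings are closed and convex, and hence so is $\mathfrak F$. Put
$$s_n=\frac{\beta_ny_n+\gamma_nT_ny_n}{1-\alpha_n},\qquad\rho_n=2\|x_n-u_n\|+\|y_n-T_ny_n\|.$$
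Then $x_{n+1}=\alpha_nw_n+(1-\alpha_n)s_n$. Since $\|y_n-u_n\|\le\|x_n-u_n\|$, we have $\|s_n-x_n\|\le\rho_n$.

**Step 1: Basic inequalities.** Let $q\in\mathfrak F$ and $v=r_n(Ax_n-Aq)$. Lemma 2.1 and inverse strong monotonicity give
$$\begin{aligned}\|u_n-q\|^2&\le\|x_n-q\|^2-\frac{2\alpha-r_n}{r_n}\|v\|^2-\|x_n-u_n-v\|^2\\&\le\|x_n-q\|^2-\Big(1-\frac{r_n}{2\alpha}\Big)\|x_n-u_n\|^2,\end{aligned}$$
where the second line follows by optimizing over $v$. Hence
$$\|y_n-q\|^2\le\|x_n-q\|^2-(1-\lambda_n)\Big(1-\frac b{2\alpha}\Big)\|x_n-u_n\|^2.$$
It therefore suffices to prove the bound for $\{x_n\}$. Also $\|s_n-q\|^2\le\|y_n-q\|^2-\beta_n\gamma_n\|y_n-T_ny_n\|^2$, so
$$\|s_n-q\|^2\le\|x_n-q\|^2-\kappa\rho_n^2.\tag{3.4}$$
For any $z\in H$, taking $q=P_{\mathfrak F}z$ gives
$$\|s_n-z\|^2-\|x_n-z\|^2\le-\kappa\rho_n^2+2\langle s_n-x_n,q-z\rangle\le\frac2\kappa\operatorname{dist}(z,\mathfrak F)^2-\frac\kappa2\rho_n^2.\tag{3.5}$$

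**Step 2: If $x_n\rightharpoonup x$ and $\rho_n\to0$ along a subsequence, then $x\in\mathfrak F$.** Along the subsequence, $u_n\rightharpoonup x$ and $y_n\rightharpoonup x$. Replace the remaining $y_n$ by a point of $\mathfrak F$. The NST-condition then gives $x\in\bigcap_nF(T_n)$.

The rest is the usual argument; cf. [6, Lemma 2.4]. Since $A$ is monotone and Lipschitz, (1.1) and (A2) give $\varphi(y,u_n)\le\langle Ay,y-u_n\rangle+o(1)$ along the subsequence. By (A4), $\varphi(y,x)\le\langle Ay,y-x\rangle$ for all $y\in C$. For $y^t=x+t(y-x)$ with $0<t<1$, we obtain
$$0=\varphi(y^t,y^t)\le t\varphi(y^t,y)+t(1-t)\langle Ay^t,y-x\rangle.$$
Dividing by $t$ and using (A3) gives $x\in EP(\varphi,A)$.

**Step 3: $\{x_n\}$ is bounded and $[\![\rho_n^2]\!]<\infty$.** We may assume $\omega(\mathfrak F,p)<\infty$. Fix $Q$ and sequences satisfying (3.2) for which the expression in (3.1) is finite. Put
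$$\Gamma_n=\Gamma_Q(\xi_n,\nu_n),\quad z_n=\xi_n-\nu_n,\quad a_n=\|x_n-\xi_n\|,\quad t_n=\|\nu_n\|+\|d_n\|.$$
By (3.3), $[\![t_n]\!]<\infty$. The sequences $\{\xi_n\}$ and $\{z_n\}$ are bounded, and
$$x_{n+1}-\xi_{n+1}=(1-\alpha_n)(s_n-z_n)-d_n.\tag{3.6}$$
Thus $a_{n+1}\le(1-\alpha_n)\|s_n-\xi_n\|+t_n$. By (3.5) and Lemma 2.3, $\{a_n\}$ is bounded, and hence so are $\{x_n\}$ and $\{s_n\}$. Moreover,
$$a_{n+1}^2\le\|s_n-\xi_n\|^2+2a_{n+1}t_n\le a_n^2+\frac2\kappa\Gamma_n-\frac\kappa2\rho_n^2+2a_{n+1}t_n.$$
Summing over windows gives $[\![\rho_n^2]\!]<\infty$. By (iv) we also have
$$x_{n+1}-s_n\to0,\qquad\xi_{n+1}-z_n-d_n\to0.\tag{3.7}$$

Call $n$ *regular* if $x_n\in Q$, and *exceptional* otherwise. A sequence converging weakly to a point of $\mathfrak F$ is eventually in $Q$. So, by Step 2, $\rho_n$ is bounded away from $0$ on the large exceptional indices. Hence there is $N$ such that each window contains at most $N$ exceptional indices. Since $|J_j|\to\infty$, every late window contains a regular index, and large consecutive regular indices differ by at most $2N+1$.

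**Step 4: An estimate between regular indices.** Put $K=2+4/\kappa$. We show that large consecutive regular indices $k<l$ satisfy
$$a_l\le\pi_{k,l}\Big(a_k^2+K\sum_{n=k}^{l-1}\Gamma_n\Big)^{1/2}+\sum_{n=k}^{l-1}\|d_n\|+\varepsilon_k,\tag{3.8}$$
where $0\le\varepsilon_k\to0$, and $\varepsilon_k=0$ if $l=k+1$.

For $l=k+1$ this follows from (3.6), (3.5) with $z=z_k$, and (3.3). Let $l>k+1$, and let $m$ minimize $\Gamma_n$ over $k\le n<l$. Apply (3.5) with $z=z_m$ at the indices $k,\dots,l-1$. By (3.3) and (3.7),
$$\|x_l-z_m\|^2\le\|x_k-z_m\|^2+\frac4\kappa\sum_{n=k}^{l-1}\Gamma_n+o(1).\tag{3.9}$$
For $x\in\{x_k,x_l\}\subset Q$, the same two relations give
$$\|x-z_n\|^2\le\|x-\xi_n\|^2+2\Gamma_n,\qquad\|x-\xi_{n+1}\|\le\|x-z_n\|+\|d_n\|+o(1).$$
Use these inequalities with $x=x_k$ to pass from $\xi_k$ to $z_m$. Then use (3.9), and continue with $x=x_l$ from $z_m$ to $\xi_l$. At most $2N+1$ indices are involved, so (2.1) gives (3.8) without the factor $\pi_{k,l}$. This factor tends to $1$, and inserting it costs only $o(1)$.

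**Step 5: Conclusion.** For $k\le n<l$ put $\tilde a_n=\pi_{k,n}a_k$. By (3.8), $\{\tilde a_n\}$ satisfies the recursion of Lemma 2.3, with the two sums and $\varepsilon_k$ assigned to the index $l-1$. For large $j$, the sums assigned to $J_j$ run over disjoint subsets of $J_{j-1}\cup J_j$. At most $N$ of the corresponding $\varepsilon_k$ are nonzero. Therefore
$$\limsup_{k\text{ regular}}a_k\le3(2K[\![\Gamma_n]\!])^{1/2}+6[\![\,\|d_n\|\,]\!].$$
If $n$ is exceptional and $k$ is the preceding regular index, then $\|x_n-p\|\le\|x_k-p\|+o(1)$ by (3.4) and (3.7). Finally, $\|x_k-p\|\le a_k+\|\xi_k-p\|$ and $3(2K)^{1/2}=6(1+2/\kappa)^{1/2}$. Taking the infimum in (3.1) completes the proof. □

The following estimate is convenient for computing with the modulus.

**Lemma 3.2.** *Let $w\in H$ and $p=P_Fw$. Let $\{c_n\}$ be a bounded sequence in a finite-dimensional subspace $E\perp(F-F)$, and let $\{\xi_n\}$ be bounded. Put $L=\sup_n\|w-p+c_n\|$ and $\sigma=\limsup_n\|\xi_n-p\|$. Then*
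$$\omega(F,p)\le2\sigma+[\![\,\|\xi_{n+1}-\xi_n-\alpha_n(w_n-w-c_n)\|\,]\!]+\big([\![\operatorname{dist}(\xi_n,F)^2]\!]+L\sigma\big)^{1/2}.$$

*Proof.* Take $\nu_n=\alpha_n(w-p+c_n)/(1-\alpha_n)$. Then $[\![\,\|\nu_n\|^2]\!]=0$, and (3.2) holds with
$$d_n=\xi_{n+1}-\xi_n-\alpha_n(w_n-w-c_n)+\alpha_n(\xi_n-p).$$
Define $Q$ by the vector $w-p$ and by an orthonormal basis of $E$ taken with both signs. Each of these vectors $g$ has $h_F(g)=\langle g,p\rangle$. Hence, for $y\in Q$,
$$\langle w-p+c_n,y-\xi_n\rangle\le L'\delta+L\|\xi_n-p\|,$$
with $L'$ independent of $n$ and $\delta$. Substitute in (3.1) and let $\delta\downarrow0$. □

Taking $\xi_n\equiv p$ and $c_n\equiv0$ gives the following result.

**Corollary 3.3.** *In Theorem 3.1, replace (iv) by $[\![\alpha_n\|w_n-w\|\,]\!]=0$ for some $w\in H$. Then $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ converge strongly to $P_{\mathfrak F}w$.*

**Remark 3.4.** The case $w_n\to w$ is [6, Theorem 3.1]. The case $\sum_n\alpha_n\|w_n\|<\infty$ gives the minimum-norm solution, which [6, Theorem 3.11] obtains under this condition for nonexpansive mappings.

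We turn to the reverse estimate. Fix control sequences satisfying (i)–(iii), a nonempty closed convex set $F$, a point $p\in F$ and a polyhedral neighbourhood $Q$ of $F$. We first work in $\widehat H=H\oplus\mathbb R$, and identify $H$ with $H\oplus\{0\}$.

Call $Y\in\widehat H$ *admissible* for $X=(x,\eta)$ if
$$\|Y-q\|^2+\tfrac12\operatorname{dist}(x,Q)^2\le\|X-q\|^2\quad\text{for all }q\in F.\tag{3.10}$$
By the projection inequality, $(x-\mu(x-P_Fx),\eta)$ is admissible for $\mu\in\{\frac12,1\}$. If $x\in Q$, then $X$ itself is admissible.

A *$Q$-orbit* is a finite sequence satisfying $X_{n+1}=\alpha_nw_n+\beta_nX_n+\gamma_nY_n$, with $Y_n$ admissible for $X_n$. Fix a starting time $N$ and a starting point $X_N\in H$. Let $\mathcal X_n\ne\varnothing$ be the set of points reached by $Q$-orbits at time $n\ge N$. Put $\gamma=\inf_n\gamma_n>0$ and $M=4/\gamma$.

**Lemma 3.5.** *Suppose that $\mathcal X_{n+1}\subset\alpha_nw_n+(1-\alpha_n)B(\zeta',r')$, where $\zeta'\in H$ and balls are taken in $\widehat H$. Then there are $\zeta,\nu\in H$ and $r\in[0,r']$ such that $\mathcal X_n\subset B(\zeta,r)$ and*
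$$\|\zeta'-\zeta+\nu\|\le21M(r'-r),\qquad\Gamma_Q(\zeta,\nu)\le4M^2(r'^2-r^2).$$

*Proof.* Put $\theta=\gamma_n/(1-\alpha_n)\ge\gamma$. In terms of $S=(1-\theta)X+\theta Y$, condition (3.10) is equivalent to
$$\|S-q\|^2+\frac{1-\theta}\theta\|S-X\|^2+\frac\theta2\operatorname{dist}(x,Q)^2\le\|X-q\|^2\quad\text{for all }q\in F.\tag{3.11}$$
The next point of the orbit is $\alpha_nw_n+(1-\alpha_n)S$.

**Step 1: Convexity.** Put $\Phi(X)=(x,\|X\|^2)$. For $y\in H$, the number $\|X-y\|^2$ is an affine function of $\Phi(X)$. For $t\in[0,1]$, define the *mixture* of $X'=(x',\eta')$ and $X''=(x'',\eta'')$ by
$$X=\Big(tx'+(1-t)x'',\ \big(t\eta'^2+(1-t)\eta''^2+t(1-t)\|x'-x''\|^2\big)^{1/2}\Big).$$
Then $\Phi(X)=t\Phi(X')+(1-t)\Phi(X'')$. The last coordinate of $X$ is a seminorm of the pair $(X',X'')$. So, if $S$ is the mixture of $S'$ and $S''$, the reverse triangle inequality gives
$$\|S-X\|^2\le t\|S'-X'\|^2+(1-t)\|S''-X''\|^2.$$
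Thus mixtures preserve (3.11). They also commute with $S\mapsto\alpha_nw_n+(1-\alpha_n)S$. The same holds at every time, and the mixture of $X_N$ with itself is $X_N$. Hence the termwise mixture of two orbits is an orbit, and $\Phi(\mathcal X_n)$ is convex.

**Step 2: Separation.** Let $\mathcal U$ be the set of all $X$ for which some $S$ with $\|S-\zeta'\|>r'$ satisfies (3.11). By Step 1, $\Phi(\mathcal U)$ is convex. The set $\mathcal U$ misses $\mathcal X_n$ and is invariant under $\eta\mapsto-\eta$, so $\Phi(\mathcal U)$ misses $\Phi(\mathcal X_n)$. The choice $Y=(P_Fx,\eta)$ shows that $\Phi(\mathcal U)$ contains the open set $\{(x,m):m>\|x\|^2+r'^2\}$.

There is therefore a nonzero functional $(x,m)\mapsto\ell m-2\langle x,\zeta\rangle$ whose supremum on $\Phi(\mathcal X_n)$ is at most its infimum on $\Phi(\mathcal U)$. It is bounded below on the open set above, so $\ell>0$. Normalize $\ell=1$. Then, for some $r\ge0$,
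$$\|X-\zeta\|\le r\ \text{ on }\mathcal X_n,\qquad\|X-\zeta\|\ge r\ \text{ on }\mathcal U.$$
If $r=0$, then $\zeta\in\mathcal X_n$, and so $\zeta\notin\mathcal U$.

**Step 3: Estimates.** Put $v=\zeta-\zeta'$ and $z=\zeta-P_F\zeta$. Take $X=(\zeta,\eta)$ and $Y=(\zeta-\mu z,\eta)$, and let $\eta\uparrow r$; if $r=0$, take $\eta=0$. Since $X\notin\mathcal U$, we get $r\le r'$ and
$$\|v-\theta\mu z\|\le\Delta:=(r'^2-r^2)^{1/2}\qquad(\mu=\tfrac12,1).$$
Hence $\|z\|\le M\Delta$ and $\|v\|\le3\Delta$.

Suppose first that $r\le2M\Delta$. Then $r+r'\le5M\Delta$, so $\Delta\le5M(r'-r)$. In this case $\nu=0$ works.

Suppose now that $r>2M\Delta$. Then $\|z\|<r/2$, so $Q$ meets the open ball with center $\zeta$ and radius $r$. For $y$ in this intersection, take $X=Y=(y,\eta)$ and let $\eta^2\uparrow r^2-\|y-\zeta\|^2$. This gives $\|y-\zeta'\|^2-\|y-\zeta\|^2\le\Delta^2$, and so $\langle v,y-\zeta\rangle\le\Delta^2/2$. By Lemma 2.2(i), some $\nu$ satisfies
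$$\sup_{y\in Q}\langle\nu,y-\zeta\rangle+r\|v-\nu\|\le\Delta^2/2.$$
The choice $y=P_F\zeta$ shows that the supremum is at least $-\|\nu\|\|z\|\ge-3M\Delta^2-\frac r2\|v-\nu\|$. Hence $\|v-\nu\|\le7M\Delta^2/r$.

Since $r+r'\le3r$, this is at most $21M(r'-r)$. It is also at most $\frac72\Delta$, so $\|\nu\|\le\frac{13}2\Delta$. As $M\ge4$, we obtain $\Gamma_Q(\zeta,\nu)\le(M^2+43)\Delta^2\le4M^2\Delta^2$. □

Infinite codimension allows us to remove the extra coordinate.

**Lemma 3.6.** *Let $F$ have infinite codimension. If a $Q$-orbit starting at $X_N\in H$ satisfies $\|X_n-p\|>R$, then so does a $Q$-orbit with the same starting point for which all $X_k$ and $Y_k$ lie in $H$.*

*Proof.* Take $\{e_i\}$ from Lemma 2.5(ii), and define linear maps $I_i(x,\eta)=x+\eta e_i$. For fixed $X=(x,\eta)$, we have $\|I_iX-q\|^2\to\|X-q\|^2$ uniformly for $q$ in bounded subsets of $F$. Also $\limsup_i\operatorname{dist}(I_iX,Q)\le\operatorname{dist}(x,Q)$, because the component of $e_i$ in the span of the vectors defining $Q$ tends to $0$.

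By induction along the orbit, it suffices to prove the following claim. If $Y$ is admissible for $X$ and $x^i-I_iX\to0$, then the distance from $y^i=I_iY$ to the set of points of $H$ admissible for $x^i$ tends to $0$.

Put $G_i(y,q)=\|y-q\|^2+\frac12\operatorname{dist}(x^i,Q)^2-\|x^i-q\|^2$. This function is convex in $y$ and affine in $q$. Fix $\varepsilon\in(0,1)$. Let $L\ge1$ bound $|G_i(y^i,p)|$ and $\|y^i-p\|$ for all $i$, and put $R_0=4L/\varepsilon$. For large $i$ we have $G_i(y^i,\cdot)\le\varepsilon^2$ on $F\cap B(p,R_0)$. If $q\in F$ and $\|q-p\|=\mu R_0$ with $\mu>1$, affinity gives
$$G_i(y^i,q)\le\mu(\varepsilon^2+L)\le\varepsilon\mu R_0/2\le\varepsilon\|y^i-q\|.$$

Thus $G_i(y^i,q)\le\varepsilon\|y^i-q\|$ for every $q\in F$ with $\|y^i-q\|>\varepsilon$. For such $q$, moving $y^i$ a distance $\varepsilon$ toward $q$ makes $G_i(\cdot,q)$ nonpositive. For the other $q\in F$, we use $G_i(q,q)\le0$. By Lemma 2.2(ii), a single $y\in B(y^i,\varepsilon)$ satisfies $G_i(y,q)\le0$ for all $q\in F$. This proves the claim. □

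By a *problem with solution set $F$* we mean data $C,\varphi,A,\{T_n\}$ as in Theorem 3.1 with $\mathfrak F=F$.

**Theorem 3.7.** *Let $H$ be separable, let $F$ be a nonempty closed convex set of infinite codimension, and let $p\in F$. Assume (i)–(iii), and let $\{w_n\}\subset H$ and $x_1\in H$ be arbitrary. Then there is a problem with solution set $F$, with $C=H$, $\varphi\equiv0$ and $A\equiv0$, for which (1.1) satisfies*
$$\limsup_{n\to\infty}\|x_n-p\|\ge\frac{\inf_n\gamma_n}{648}\,\omega(F,p).$$

*Proof.* If $\omega(F,p)=0$, take $T_n=P_F$. Assume now that $\omega(F,p)>0$.

**Step 1: If, for some $Q$, $N$ and $X_N$, we have $\mathcal X_n\subset B(p,R)$ for all large $n$, then $\omega(F,p)\le648R/\gamma$.** Take a late window $J_j$, so that $\pi_{n_j,n_{j+1}}\ge\frac13$. Start from the ball $B(p,R)$ at time $n_{j+1}$ and work backwards. Given $B(\xi_{n+1},R_{n+1})\supset\mathcal X_{n+1}$, apply Lemma 3.5 with
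$$\zeta'=\frac{\xi_{n+1}-\alpha_nw_n}{1-\alpha_n},\qquad r'=R_n':=\frac{R_{n+1}}{1-\alpha_n}.$$
Denote the resulting $\zeta,\nu,r$ by $\xi_n,\nu_n,R_n$. Then $R_n\le R_n'\le3R$, and
$$\sum_{J_j}(R_n'-R_n)=\sum_{J_j}(R_{n+1}-R_n+\alpha_nR_n')\le7R,\qquad\sum_{J_j}(R_n'^2-R_n^2)\le42R^2.$$
With $d_n$ defined by (3.2), it follows that
$$\sum_{J_j}\|d_n\|\le147MR,\qquad\sum_{J_j}\Gamma_Q(\xi_n,\nu_n)\le(13MR)^2.$$
Both $B(\xi_n,R_n)$ and $B(p,R)$ contain $\mathcal X_n$, so $\|\xi_n-p\|\le4R$.

Now join the windows. This replaces the terminal center $p$ by the first center of the next window, and changes one $d_n$ per window by at most $4R$. Hence $\omega(F,p)\le8R+160MR\le162MR=648R/\gamma$.

**Step 2: Construction of the sequence.** Since $H$ is separable, $F$ is an intersection of countably many closed half-spaces. So there are polyhedral neighbourhoods $Q_1\supset Q_2\supset\cdots$ with intersection $F$. Choose positive numbers $R^{(i)}$ increasing strictly to $\gamma\,\omega(F,p)/648$.

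By Step 1 and Lemma 3.6, from any point of $H$ and any starting time, some $Q_i$-orbit in $H$ lies outside $B(p,R^{(i)})$ at a later time. Starting at $x_1$, concatenate such orbits for $i=1,2,\dots$. We obtain sequences in $H$ with
$$x_{n+1}=\alpha_nw_n+\beta_nx_n+\gamma_nY_n,\qquad\limsup_n\|x_n-p\|\ge\gamma\,\omega(F,p)/648.$$
Here $Y_n$ is admissible for $x_n$ with respect to $Q_{i(n)}$, and $i(n)\to\infty$.

**Step 3: Construction of the mappings.** If $Y_n=x_n$, then $x_n\in Q_{i(n)}$ by (3.10), and we put $T_n=P_{Q_{i(n)}}$. If $Y_n\ne x_n$, then $x_n\notin F$ by (3.10). In that case we put $T_nx_n=Y_n$ and $T_nx=P_Fx$ for $x\ne x_n$, so that $F(T_n)=F$.

In both cases $T_n$ is quasi-nonexpansive, $F\subset F(T_n)$, $T_nx_n=Y_n$, and
$$\tfrac12\operatorname{dist}(x,Q_{i(n)})^2\le\|x-p\|^2-\|T_nx-p\|^2\quad\text{for all }x\in H.$$
Let $\{v_n\}$ be bounded with $v_n-T_nv_n\to0$. Then $\operatorname{dist}(v_n,Q_i)\to0$ for each $i$, so all weak cluster points of $\{v_n\}$ lie in $F$. Constant sequences show that $\bigcap_nF(T_n)=F$, and the NST-condition follows. For $C=H$, $\varphi\equiv0$ and $A\equiv0$ we have $u_n=y_n=x_n$. Hence (1.1) generates the sequence of Step 2. □

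**Corollary 3.8.** *Let $H$, $F$, $p$ and the control sequences be as in Theorem 3.7. For an arbitrary sequence $\{w_n\}\subset H$, the following are equivalent:*

*(a) $x_n\to p$ for every problem with solution set $F$ and every $x_1\in H$;*

*(b) $\alpha_nw_n\to0$ and $\omega(F,p)=0$.*

*Proof.* Theorem 3.1 shows that (b) implies (a). Under (a), Theorem 3.7 gives $\omega(F,p)=0$. For the problem constructed there, $x_n\to p$ and $T_nx_n\to p$. Hence $\alpha_nw_n=x_{n+1}-\beta_nx_n-\gamma_nT_nx_n\to0$. □

**Remark 3.9.** Theorem 3.7 concerns the worst problem with a given solution set, and its mappings may be discontinuous, as [6] permits. A particular problem may tolerate more perturbations. For sets of finite codimension we claim only that (b) is sufficient.

## 4 Perturbations Converging in Mean

We now replace the condition $w_n\to w$ by $\bar w_n\to w$. When $C=H$, $\varphi\equiv0$, $A\equiv0$ and $T_n\equiv I$, we have $x_n-\bar w_n\to0$. So mean convergence is already necessary for this trivial problem.

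**Theorem 4.1.** *In Theorem 3.1, replace (iv) by $\bar w_n\to w$, and assume one of the following:*

*(a) $\mathfrak F$ has nonempty interior;*

*(b) $\mathfrak F$ has finite codimension and $\{w_n\}$ is bounded;*

*(c) $\{w_n\}$ is relatively compact.*

*Then $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ converge strongly to $P_{\mathfrak F}w$. In particular, if $w=0$, the limit is the minimum-norm element of $\mathfrak F$.*

*Proof.* Put $F=\mathfrak F$ and $p=P_Fw$. By Lemma 2.4, $\alpha_nw_n\to0$. By Theorem 3.1, it remains to prove $\omega(F,p)=0$.

In case (a), take $q\in\operatorname{int}F$ and $\varepsilon\in(0,1)$, and put $\xi_n=p+\varepsilon(q-p)+\bar w_n-w$. Then $\xi_n\in F$ for large $n$, and
$$\xi_{n+1}-\xi_n-\alpha_n(w_n-w)=\alpha_n(w-\bar w_n).$$
Apply Lemma 3.2 with $c_n\equiv0$ and let $\varepsilon\downarrow0$.

We treat (b) and (c) together. Fix $\varepsilon>0$, and let $V$ be the closure of $\operatorname{span}D$.

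**Step 1: A decomposition.** There are $\Lambda>0$ and a finite-dimensional subspace $E\subset V^\perp$ such that
$$\|w_n-w-\Lambda(f_n-f_n')-c_n\|\le\varepsilon\quad\text{for all }n,\tag{4.1}$$
with $f_n,f_n'\in F_1$ and $\{c_n\}$ bounded in $E$. Indeed, in case (c) the components of $w_n-w$ in $V$ and in $V^\perp$ form totally bounded sets. They lie within $\varepsilon/2$ of some $\Lambda D$ and of some finite subset of $V^\perp$, respectively. In case (b), use Lemma 2.5(i) and apply the same argument to the compact part.

Let $f$ and $f'$ be the step functions equal to $f_n$ and $f_n'$ on $[\tau_n,\tau_{n+1})$. Put $W_j=[\tau_{n_j},\tau_{n_{j+1}})$. Projecting (4.1) onto $V$ and using Lemma 2.4 gives
$$\Lambda\Big\|\int_I(f-f')\Big\|\le\varepsilon|I|+o(1)\quad(j\to\infty),\tag{4.2}$$
uniformly over intervals $I\subset W_j$.

**Step 2: Choice of a scale.** We use the standard pigeonhole argument on dyadic scales. Fix an integer $m\ge1$ with $\Lambda2^{1-2m}\le1$. Let $\mathbb E_k$ denote averaging over the $2^k$ equal subintervals of $W_j$. The functions $\mathbb E_{(i+1)m}f'-\mathbb E_{im}f'$, $1\le i\le m$, are orthogonal in $L^2(W_j;H)$, and their squared norms sum to at most $2$. So some $k=k(j)\in[m,m^2]$ satisfies
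$$\|\mathbb E_{k+m}f'-\mathbb E_kf'\|_{L^1}\le2/\sqrt m.$$

Divide $W_j$ into $2^{k+m}$ equal blocks $I_1,I_2,\dots$, closed on the left and open on the right. Their length is at most $2^{1-k-m}\le2^{1-2m}$. The integrals of $\mathbb E_kf'$ over adjacent blocks agree, except at fewer than $2^k$ places. Hence
$$\sum_{i<2^{k+m}}\Big\|\int_{I_{i+1}}f'-\int_{I_i}f'\Big\|\le\frac4{\sqrt m}+2^{2-m}.\tag{4.3}$$

**Step 3: The comparison path.** For $t$ in a block $I=[t_0,t_1)$, put
$$\xi(t)=p+\Lambda\int_{t_0}^tf+\Lambda\int_t^{t_1}f'.$$
Then $\xi(t)\in p+\Lambda|I|F_1\subset F$. Let $\xi_n=\xi(\tau_n)$. The vector $\xi_{n+1}-\xi_n-\alpha_n\Lambda(f_n-f_n')$ is the sum of the jumps of $\xi$ in $(\tau_n,\tau_{n+1}]$.

The jump from a block $I$ to the next block $I'$ equals
$$\Lambda\Big(\int_{I'}f'-\int_If'\Big)-\Lambda\int_I(f-f').$$
Each $W_j$ has at most $2^{m^2+m}$ blocks. Using (4.1)–(4.3), and counting also the jump into the next window, we get
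$$[\![\,\|\xi_{n+1}-\xi_n-\alpha_n(w_n-w-c_n)\|\,]\!]\le3\varepsilon+\Lambda\Big(\frac4{\sqrt m}+2^{2-m}+2^{2-2m}\Big).$$
Also $\|\xi_n-p\|\le\Lambda2^{1-2m}$. Apply Lemma 3.2 and let $m\to\infty$. This gives $\omega(F,p)\le3\varepsilon$, and $\varepsilon$ was arbitrary. □

For the converse we need a way to show that the modulus is positive.

**Lemma 4.2.** *Let $p\in F$ and $\omega(F,p)=0$. Suppose that $\|v_n\|\le1$, $v_n\rightharpoonup0$ and*
$$\sum_{n,\,n+1\in J_j}\big(\|v_{n+1}-v_n\|^2+h_D(v_{n+1}-v_n)\big)\to0.\tag{4.4}$$
*Then $\sum_{n\in J_j}\alpha_n\langle w_n,v_n\rangle\to0$.*

*Proof.* Let $\varepsilon\in(0,1)$, and choose $Q$ and sequences for which the expression in (3.1) is less than $\varepsilon$. By (3.2),
$$\alpha_nw_n=(\xi_{n+1}-\xi_n)+\big(\alpha_n(\xi_n-p)-d_n\big)+\big(\alpha_np+(1-\alpha_n)\nu_n\big).$$
Take inner products with $v_n$ and sum over $J_j$. The second term contributes at most $\varepsilon+o(1)$ in absolute value. The third contributes $o(1)$, because $v_n\rightharpoonup0$, $[\![\,\|\nu_n\|\,]\!]<\infty$, and the $\nu_n$ eventually lie in one finite-dimensional subspace.

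Sum the first term by parts, after subtracting $p$ from each $\xi_n$. The boundary terms total at most $2\varepsilon$ for large $j$. Since $P_F\xi_{n+1}-p\in D$ for large $n$, the remaining terms satisfy
$$|\langle\xi_{n+1}-p,v_{n+1}-v_n\rangle|\le\operatorname{dist}(\xi_{n+1},F)\|v_{n+1}-v_n\|+h_D(v_{n+1}-v_n).$$
Their sum tends to $0$ by (4.4) and the Cauchy–Schwarz inequality. Now let $\varepsilon\downarrow0$. □

**Theorem 4.3.** *Let $H$ be separable, let $F\subset H$ be nonempty, closed and convex, and fix control sequences satisfying (i)–(iii). The following are equivalent:*

*(a) $F$ has finite codimension;*

*(b) for every problem with solution set $F$, all $x_1,w\in H$ and every bounded sequence $\{w_n\}$ with $\bar w_n\to w$, the sequence $\{x_n\}$ generated by (1.1) converges strongly to $P_Fw$.*

*Proof.* By Theorem 4.1, (a) implies (b). Suppose that $F$ has infinite codimension. Fix any $w\in H$, put $p=P_Fw$, and take $\{e_j\}$ from Lemma 2.5(ii). Put
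$$\alpha_j^*=\max_{n\in J_j}\alpha_n,\qquad K_j=(\alpha_j^*+h_D(e_j))^{-1/3},$$
so that $K_j\to\infty$. For $n\in J_j$ define
$$v_n=\sin(K_j\tau_n)\,e_j,\qquad w_n=w+v_n.$$
The sum in (4.4) is at most $2K_j^2\alpha_j^*+2K_jh_D(e_j)$, which tends to $0$.

On any subinterval of $J_j$, the sums of $\alpha_n\sin(K_j\tau_n)$ and of $\alpha_n\sin^2(K_j\tau_n)$ differ from the corresponding integrals by $O(K_j\alpha_j^*)=o(1)$. Hence $\bar w_n\to w$ by Lemma 2.4, while
$$\sum_{n\in J_j}\alpha_n\langle w_n,v_n\rangle\to\tfrac12.$$
Lemma 4.2 gives $\omega(F,p)>0$. By Theorem 3.7, (b) fails. □

**Remark 4.4.** The positive cone of $\ell^2$ has empty interior but spans $\ell^2$, so it satisfies (b). A compact convex subset of $\ell^2$ has infinite codimension by Lemma 2.5(i). It therefore fails (b), even if its span is dense.

Finally, the modulus also distinguishes between sets of infinite codimension.

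**Example 4.5.** Let $H=\ell^2$ with standard basis $\{e_j\}$, let $\alpha_n=1/(n+1)$, and assume (i)–(iii). Then $n_{j+1}/n_j\to e$. For $\mu>0$ and $0<s<1$, put
$$F=\{x:|\langle x,e_j\rangle|\le n_j^{-\mu}\text{ for all }j\},\qquad w_n=\cos(n^s)\,e_j\quad(n\in J_j).$$
The set $F$ is compact. Put $\xi_n=s^{-1}n^{-s}\sin(n^s)\,e_j$ for $n\in J_j$. By the mean value theorem,
$$\xi_{n+1}-\xi_n-\alpha_nw_n=O(n^{s-2}+n^{-1-s}),$$
apart from a term $O(n^{-s})$ at the end of each window. So $\bar w_n\to0$ for every $s$, by Lemma 2.4.

- Let $s>\min\{\frac12,\mu\}$. Then either $\sum_n\|\xi_n\|^2<\infty$, or $\xi_n\in F$ for large $n$. Lemma 3.2 gives $\omega(F,0)=0$. Hence $x_n\to0$ for every problem with solution set $F$.
- Let $s<\min\{\frac12,\mu\}$, and take $v_n=w_n$. The sum in (4.4) is $O(n_j^{2s-1}+n_j^{s-\mu})=o(1)$. The same mean value estimate, applied to $\cos(2n^s)$, gives $\sum_{J_j}\alpha_n\cos^2(n^s)\to\frac12$. By Lemma 4.2 and Theorem 3.7, $x_n\not\to0$ for some problem with solution set $F$.
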